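# THE PRICE OF COHERENCE IN THE ESTIMATION OF CONDITIONAL EXTREMILES IN REPRODUCING KERNEL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extremiles are recommended because they are coherent, and kernel methods are used to estimate them because local smoothing fails with many covariates. This paper determines how far the two aims can be combined when the estimator itself must be coherent. We study estimation at one covariate value, at a level $\tau\ge 2^{-1/2}$, from independent responses. Their conditional quantile functions lie in a reproducing kernel Hilbert space (RKHS), and their tail index is below $1/2$. For every design, we show that the worst-case accuracy of any subadditive estimator is limited by a single vector of nonnegative weights, under all suitably normalized kernels at once. Conversely, each such vector yields a coherent estimator. This gives the minimax risk of coherent estimation, up to constants, for every such kernel, sample size and level. For Gaussian kernels and polynomial kernels of degree at least two, at the centre of a regular random design with $p$ covariates, the rate is $\{n(1-\tau)\}^{-2/(4+p)}$. It is unchanged when only one unknown covariate matters. If only monotonicity is required and $s$ unknown covariates matter, $p$ is replaced by $\min(2s,p)$, up to a logarithmic factor. For polynomial kernels, unconstrained estimators attain the exponent $1/2$.

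*Key words and phrases:* Coherent risk estimator, curse of dimensionality, heavy tails, minimax risk, quantile regression, variable selection.

## 1. Introduction

Capital requirements are computed from estimates of risk. Suppose that a bank applies one procedure to two desks and to their combined position, with the same market covariates. If the combined estimate exceeds the sum of the separate ones, diversification is penalized. If larger losses produce a smaller estimate, taking losses is rewarded. The subadditivity and monotonicity axioms of Artzner et al. (1999) exclude these outcomes only if the estimator obeys them too.

Extremiles, introduced by Daouia et al. (2019), are coherent and respond to the size of tail losses. Daouia et al. (2022) estimated conditional extremiles by local smoothing. Chen and Wang (2025) proposed an RKHS estimator, based on a quantile regression process, to handle more covariates. They motivated extremiles by coherence, and suggested additive kernels and variable selection for high-dimensional problems. Separately, Aichele et al. (2025) showed that estimators of coherent risk measures often violate the axioms, and characterized those that do not; see also Kania (2026). It is therefore natural to ask whether the gains sought from kernel methods are available to an estimator that remains coherent.

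This paper answers the question for independent responses whose conditional quantile functions lie in an RKHS and whose tail index is below $1/2$. We attach to every subadditive estimator one vector of nonnegative weights that does not depend on the responses. The bias–variance bound of these weights limits the worst-case accuracy of the estimator under all admissible kernels simultaneously. No linearity, continuity or homogeneity of the estimator is assumed. We also construct a coherent estimator that attains the bound. It loses a constant factor for one kernel, and at most a factor of order $\sqrt{\log(eM)}$ for $M$ kernels.

The two axioms turn out to have different prices. Take a polynomial kernel of degree at least two that acts on an unknown set of $s$ among $p$ covariates. Consider the centre of a regular random design, and let $n_\tau=n(1-\tau)\ge1$. The minimax rates are as follows.

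| Requirement on the estimator | Minimax rate |
|---|---|
| None | at most $\{\log(ep)/n_\tau\}^{1/2}$ |
| Monotone | $n_\tau^{-2/\{4+\min(2s,p)\}}$, up to a power of $\log(ep)$ |
| Subadditive, or fully coherent | $n_\tau^{-2/(4+p)}$ |

Thus a subadditive estimator pays for every covariate, including the irrelevant ones.

Section 2 introduces the model and the axioms, and Section 3 constructs the estimators. Section 4 states the theory, Section 5 relates it to earlier work, and Section 6 concludes. All proofs are in the Supplementary Materials at the end.

## 2. Preliminaries

### 2.1 Conditional Extremiles

Let $\mathbf x_1,\dots,\mathbf x_n$ be design points and $\mathbf x_0$ a target point in a set $\mathcal X$. Unless stated otherwise, we condition on them. A conditional law $P$ is a family $(F_{\mathbf x})_{\mathbf x\in\mathcal X}$ of distribution functions on $\mathbb R$. The losses $y_i\sim F_{\mathbf x_i}$ are independent, and $\mathbf y=(y_1,\dots,y_n)^\top$.

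For $t\in(0,1)$, write
$$Q_t(\mathbf x)=F_{\mathbf x}^{-1}(1-t),\qquad e_t(\mathbf x)=\frac1t\int_0^tQ_u(\mathbf x)\,du$$
for the upper quantile and the expected shortfall. Let $r=\log(1/2)/\log\tau$. We assume $\tau\in[2^{-1/2},1)$, so that $r\ge2$ and $r\asymp(1-\tau)^{-1}$. The conditional extremile is
$$\xi_\tau(\mathbf x)=\int_0^1Q_t(\mathbf x)\,r(1-t)^{r-1}dt=\int_0^1e_t(\mathbf x)\,\mu(dt),\tag{2.1}$$
where $\mu(dt)=r(r-1)t(1-t)^{r-2}dt$ is a probability measure. The second equality follows from Fubini's theorem.

### 2.2 Reproducing Kernels

Fix $\kappa\ge1$ and $\gamma\in(0,1/2)$. A kernel $K$ with RKHS $\mathcal H_K$ is *admissible* if $\sup_{\mathbf x}K(\mathbf x,\mathbf x)\le\kappa^2$ and the constant function $1$ belongs to $\mathcal H_K$ with norm at most one. Adding $1$ to a bounded kernel makes it admissible for some $\kappa$.

Put $\omega(t)=\{\min(t,1-t)\}^{-\gamma}$ and
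$$\|P\|_K=\sup_{0<t<1}\frac{\|Q_t\|_K}{\omega(t)},\qquad \mathcal P_K=\{P:0<\|P\|_K<\infty\}.$$
This model requires no conditional density. It contains $y=f(\mathbf x)+\sigma(\mathbf x)\varepsilon$ whenever $f,\sigma\in\mathcal H_K$, $\sigma>0$, and the noise is nondegenerate with $\mathbb P(|\varepsilon|>u)=O(u^{-1/\gamma})$.

### 2.3 Coherent Estimators

An estimator is a measurable map $T:\mathbb R^n\to\mathbb R$. It may depend arbitrarily on the design, the target point, the level and the candidate kernels. It is

- *monotone* if $T(\mathbf y)\le T(\mathbf y')$ whenever $\mathbf y\le\mathbf y'$ coordinatewise;
- *subadditive* if $T(\mathbf y+\mathbf y')\le T(\mathbf y)+T(\mathbf y')$ for all $\mathbf y,\mathbf y'\in\mathbb R^n$;
- *coherent* if it has both properties and $T(a\mathbf y+b\mathbf 1)=aT(\mathbf y)+b$ for all $a\ge0$ and $b\in\mathbb R$.

This is the definition of Aichele et al. (2025), written for losses.

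## 3. Estimation of Conditional Extremiles under the Axioms

### 3.1 Problem Formulation

The risk of $T$ under the kernel $K$ is
$$R_K(T)=\sup_{P\in\mathcal P_K}\frac{\mathbb E_P|T(\mathbf y)-\xi_\tau(\mathbf x_0)|}{r^\gamma\|P\|_K}.$$
The denominator is the order of the extremile under a Pareto tail of index $\gamma$. Hence $R_K$ is a relative error and has no monetary unit.

To allow for an unknown kernel, let $K_1,\dots,K_M$ be admissible. Put $L=\log(eM)$ and $R(T)=\max_mR_{K_m}(T)$. We denote by $R_{\rm coh}$, $R_{\rm sub}$, $R_{\rm mon}$ and $R_{\rm free}$ the infimum of $R(T)$ over coherent, subadditive, monotone and all estimators, respectively.

Let $\Delta=\{w\in\mathbb R^n:w_i\ge0,\ \sum_iw_i=1\}$, and let $\|\cdot\|$ be the Euclidean norm. Define
$$b_K(w)=\Big\|\sum_iw_iK(\mathbf x_i,\cdot)-K(\mathbf x_0,\cdot)\Big\|_K,\qquad B_K(w;\lambda)=b_K(w)+\sqrt\lambda\,\|w\|.$$
The minimax risks will be described by
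$$D_{\rm sub}(\lambda)=1\wedge\min_{w\in\Delta}\max_mB_{K_m}(w;\lambda),$$
$$D_{\rm mon}(\lambda)=1\wedge\max_{m,m'}\min_{w\in\Delta}\max_{l\in\{m,m'\}}B_{K_l}(w;\lambda).$$
In the first, one weight vector must serve all kernels. In the second, it must serve only two at a time. We define $D_{\rm free}$ like $D_{\rm mon}$, but allow signed weights that sum to one.

### 3.2 A Coherent Quantile Regression Process

The extremile of a weighted empirical distribution is coherent. However, it counts differences between the laws $F_{\mathbf x_i}$ as risk, and this creates a bias. We control that bias by requiring the observations selected as the tail to be balanced in the covariates.

Let $\mathbf K_m$ be the Gram matrix of $K_m$, and let $\|a\|_{\mathcal K}=\max_m(a^\top\mathbf K_ma)^{1/2}$ for $a\in\mathbb R^n$. For $w\in\Delta$ and $t\in(0,1)$, put $\eta_t=20\|w\|\sqrt{L/t}$ and
$$\mathcal V_t=\Big\{v\in\Delta:\ v_i\le\frac{(1+\eta_t)w_i}{t}\ \text{for all }i,\quad\|v\|\le\eta_t,\quad\|v-w\|_{\mathcal K}\le\kappa\eta_t\Big\}.$$
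This set is compact and convex, and it contains $w$. The proposed estimator is
$$T_w(\mathbf y)=\int_0^1T_{t,w}(\mathbf y)\,\mu(dt),\qquad T_{t,w}(\mathbf y)=\max_{v\in\mathcal V_t}v^\top\mathbf y.\tag{3.1}$$
Each $T_{t,w}$ is a maximum of weighted averages, so $T_w$ is coherent. It requires no estimate of $F_{\mathbf x}$ and no knowledge of $\gamma$ or $\|P\|_K$.

**Remark 1.** Let $M=1$ and omit the Euclidean constraint. By convex duality, the maximum in (3.1) then equals
$$w^\top\mathbf y+\inf_{a\in\mathbb R,\,f\in\mathcal H_K}\Big\{\frac1{t'}\sum_iw_i\,\rho_{1-t'}\big(y_i-a-f(\mathbf x_i)\big)+\kappa\eta_t\|f\|_K\Big\},$$
where $t'=t/(1+\eta_t)$ and $\rho_{1-t'}$ is the check loss. Thus (3.1) integrates the optimal *values* of a kernel quantile regression process with an unsquared penalty.

### 3.3 Monotone Estimation with an Unknown Kernel

For each pair $(m,m')$, we split the sample into about $8L$ blocks, as specified in Section S4. On suitable blocks we compute (3.1) with the two kernels $K_m$ and $K_{m'}$ only. Let $T_{mm'}$ be the median of the results, and set
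$$\widetilde T=\min_m\max_{m'}T_{mm'}.\tag{3.2}$$
Medians, minima and maxima preserve every coherence axiom other than subadditivity.

## 4. Main Results

We first allow an arbitrary design. In Proposition 1, Theorems 1–2 and Corollary 1, the positive constants $c$ and $C$ depend only on $\gamma$ and $\kappa$.

**Proposition 1.** *For every $w\in\Delta$, $m\le M$ and $P\in\mathcal P_{K_m}$,*
$$\mathbb E_P\Big|T_w(\mathbf y)-\sum_iw_i\xi_\tau(\mathbf x_i)\Big|\le Cr^\gamma\|P\|_{K_m}\sqrt{rL}\,\|w\|.$$

So $T_w$ behaves as if the conditional extremiles had been observed with noise of relative variance $rL$ and then averaged. The next theorem shows that no subadditive estimator does essentially better.

**Theorem 1.** *(a) For every $w\in\Delta$, the coherent estimator $T_w$ satisfies $R_{K_m}(T_w)\le CB_{K_m}(w;rL)$ for all $m\le M$.*

*(b) For every subadditive estimator $T$, there is one $w\in\Delta$ such that*
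$$R_K(T)\ge c\,\{1\wedge B_K(w;r)\}\qquad\text{for every admissible kernel }K.$$

**Corollary 1.** *For any admissible $K_1,\dots,K_M$,*
$$cD_{\rm sub}(r)\le R_{\rm sub}\le R_{\rm coh}\le CD_{\rm sub}(rL).$$

Part (b) covers any way of choosing a kernel, a penalty or a set of variables from the responses, provided that the final map is subadditive. In terms of worst-case risk, such a procedure has committed to its weights in advance. Monotonicity is less restrictive.

**Theorem 2.** *For any admissible $K_1,\dots,K_M$,*
$$cD_{\rm mon}(r)\le R_{\rm mon}\le CD_{\rm mon}(rL),\qquad R_{\rm free}\le CD_{\rm free}(rL).$$

For a single kernel we have $L=1$, and all the constrained bounds match:
$$R_{\rm coh}\asymp R_{\rm sub}\asymp R_{\rm mon}\asymp1\wedge\min_{w\in\Delta}\{b_K(w)^2+r\|w\|^2\}^{1/2}.\tag{4.1}$$
This is the quadratic program for kernel ridge weights with ridge parameter $r$, restricted to the simplex. It can be solved before any loss is observed.

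We now evaluate these quantities when the relevant covariates are unknown. Fix $\Lambda\ge2$ and $1\le s\le p$.

**Assumption 1.** The design points are independent copies of a vector $\mathbf x\in[-1,1]^p$, and $\mathbf x_0=0$. For every set $A$ of coordinates, the density of $\mathbf x_A$ lies between $\Lambda^{-|A|}$ and $\Lambda^{|A|}$ on $[-1,1]^{|A|}$.

**Assumption 2.** The candidate kernels are $K_S(\mathbf x,\mathbf x')=K^\circ(\mathbf x_S,\mathbf x'_S)$ for all $S$ with $|S|=s$, where $K^\circ$ is admissible on $[-1,1]^s$. Every $f$ in its unit ball satisfies $|f(u)-f(0)-\nabla f(0)^\top u|\le\Lambda\|u\|_\infty^2$. Some $\psi$ in its unit ball satisfies $\psi(u)-\psi(0)\ge\|u\|^2/\Lambda$.

Assumption 1 holds for independent coordinates with densities in $[1/\Lambda,\Lambda]$. For suitable $\kappa$ and $\Lambda$, Assumption 2 holds for the polynomial kernels $(1+u^\top u')^j$ with $j\ge2$. It also holds for $1+\exp(-\|u-u'\|^2/2)$, with $\psi(u)=-\exp(-\|u\|^2/2)$. The case $s=p$ is that of a single known kernel. Write
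$$\phi_d(\lambda)=1\wedge(\lambda/n)^{2/(4+d)}.$$

**Theorem 3.** *Suppose that Assumptions 1–2 hold, and let $\alpha\in(0,1)$. For each $n$, $p$ and $\tau$, the following hold with probability at least $1-\alpha$ over the design. The constants depend only on $\gamma,\kappa,\alpha,\Lambda,s$ and $K^\circ$.*

1. $R_{\rm sub}\asymp R_{\rm coh}\asymp\phi_p(r)$.
2. *With $d=\min(2s,p)$, we have $c\phi_d(r)\le R_{\rm mon}\le C\phi_d\{r\log(ep)\}$.*
3. *If $K^\circ$ is a polynomial kernel, then $R_{\rm free}\le C\{r\log(ep)/n\}^{1/2}$.*
4. *Let $R_0(T)$ be the risk under the constant kernel $1$, that is, when no covariate matters. Every subadditive $T$ with $R(T)\le c$ satisfies $R_0(T)^2R(T)^{p/2}\ge c^p\,r/n$.*
5. *If $s=1$ and the family is replaced by the single additive kernel $p^{-1}\sum_jK_{\{j\}}$, then $R_{\rm coh}\asymp R_{\rm sub}\asymp R_{\rm mon}\asymp\phi_p(r)$.*

By part 1, uniformly consistent subadditive estimation is possible if and only if $\log\{n(1-\tau)\}/p\to\infty$, even when $s=1$. By part 2, monotone estimation needs only $\log(ep)=o\{n(1-\tau)\}$ for fixed $s$. By part 4, a subadditive estimator with risk $O(\sqrt{r/n})$ in the absence of covariate effects cannot be uniformly consistent in their presence.

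The obstruction is not confined to least favourable laws or to one target point. Our last result concerns a parametric model in which maximum likelihood converges at the rate $n^{-1/2}$. Here probabilities also refer to the design.

**Theorem 4.** *Fix $p$ and $\tau$. Let $\mathbf x_0,\mathbf x_1,\dots$ be independent with a common bounded density on $\mathbb R^p$, and let*
$$y_i=\exp(a+\mathbf c^\top\mathbf x_i+b\|\mathbf x_i\|^2)\,\varepsilon_i,$$
*with independent errors that are independent of the covariates. Let the estimators $T_n$ be jointly measurable and positively homogeneous in $\mathbf y$. Suppose that either*

- *the $T_n$ are subadditive and the errors follow a fixed Student law with more than two degrees of freedom; or*
- *the $T_n$ are monotone and the errors are absolute values of such variables.*

*Then the set of $(a,\mathbf c,b)$ at which $T_n/\xi_\tau(\mathbf x_0)-1=o_P(n^{-2/(4+p)})$ has Lebesgue measure zero.*

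**Remark 2.** All of these results also hold for the expected shortfall $e_{1/r}$, with $\mu$ replaced by a point mass at $1/r$. The upper bounds use $\mu$ only through (S.1). The lower bounds use only that the target is positively homogeneous and satisfies Lemma 2(ii), and we have $e_{1/r}\ge\xi_\tau$.

## 5. Comparisons and Discussion

### 5.1 Relation to Earlier Work

It is classical that positive *linear* operators cannot exploit more than two derivatives (Korovkin, 1960). Harten et al. (1976) proved a related barrier for nonlinear monotone difference schemes. For linear estimators, Kallus (2020) studied kernel balancing programs such as (4.1), and Arbour et al. (2026) studied the cost of forbidding negative weights.

These results do not cover the estimators considered here. A coherent estimator is a maximum of nonnegative averages (Aichele et al., 2025), but the maximizing weights depend on the responses. A subadditive estimator may also use negative weights. Indeed, every linear smoother is subadditive, so this axiom does not obstruct kernel ridge regression for the mean. To our knowledge, it has not been shown before that subadditivity alone imposes the limits of nonnegative weights on a tail risk measure.

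Several of our tools have precedents. Lemma 1 is a one-sided form of the duality between linear estimation and moduli of continuity (Donoho, 1994). Cai and Low (2004) contrasted unions with convex hulls for linear functionals in Gaussian noise. The construction (3.1) draws on the variational formula of Rockafellar and Uryasev (2002), on regression rank scores (Gutenbrunner and Jurečková, 1992), and on quantile balancing (Dorn and Guo, 2023). Estimators indexed by pairs, as in (3.2), appear in Goldenshluger and Lepski (2008). Medians over blocks go back to Nemirovsky and Yudin (1983).

### 5.2 Implications for Risk Measurement

The lower bound has a direct financial reading. Consider two positions with the same conditional law. They move together near $\mathbf x_0$ and partly hedge each other elsewhere. The risk of their sum then resembles a smooth function with a slightly flattened peak at $\mathbf x_0$. An estimator that exploits high smoothness fills in the peak, and so charges more for the sum than for its parts.

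Section S3 makes this quantitative. For one kernel, suppose that any estimator has risk below $cD_{\rm sub}(r)$. Then it violates subadditivity on two such positions with probability at least $1/2$, and the relative size of the violation is at least of order $D_{\rm sub}(r)$.

The bank study of Chen and Wang (2025) uses seven covariates and a cubic kernel. For these choices and a design satisfying Assumption 1, the coherent exponent is $2/11$. Halving the rate then takes about 45 times as much data, compared with four times at the exponent $1/2$.

Coherence is not always this costly. For the linear kernel and fixed $p$, the weights of Section S5 with $h=1$ have no bias, and $T_w$ attains the rate $\sqrt{r/n}$.

## 6. Conclusion

For one admissible kernel and tail index below $1/2$, the minimax risk of coherent extremile estimation at a point is given, up to constants, by a quadratic program over the simplex. A balanced quantile regression process attains it. When the kernel is unknown, monotone estimators need to balance two candidates at a time, whereas subadditive estimators must balance all of them.

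Some questions remain. Our general bounds differ by at most a factor of order $\sqrt{\log(eM)}$. This gap disappears in part 1 of Theorem 3, but a logarithmic gap remains in part 2. We have not treated infinite variance or serial dependence. The model only bounds the tails, so it does not include the second-order conditions used for extrapolation. The constant in $\eta_t$ is chosen for the proof, and we have not studied the estimator numerically.

## Supplementary Materials

Constants may change from line to line. We write $b_m=b_{K_m}$ and $\mathcal H_m=\mathcal H_{K_m}$.

### S1. Proofs of Proposition 1 and Theorem 1(a)

We have $\int t^{-1}\mu(dt)=r$, so Jensen's inequality gives $\int t^{-a}\mu(dt)\le r^a$ for $0\le a\le1$. The density of $\mu$ on $[1/2,1)$ is bounded uniformly in $r\ge2$. Therefore
$$\int\omega\,d\mu\le Cr^\gamma,\qquad\int t^{-1/2}\omega(t)\,\mu(dt)\le Cr^{\gamma+1/2}.\tag{S.1}$$

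By homogeneity, assume $\|P\|_{K_m}=1$. Then $|Q_t(\mathbf x)|\le\kappa\omega(t)$. Represent $y_i=Q_{U_i}(\mathbf x_i)$ with independent uniform variables $U_i$. Fix $t$ and write
$$\omega=\omega(t),\quad\eta=\eta_t,\quad\nu=\|w\|/\sqrt t,\quad V=T_{t,w}(\mathbf y),\quad\bar e=\sum_iw_ie_t(\mathbf x_i).$$
Let $q_i=Q_t(\mathbf x_i)$, $I_i=1\{U_i\le t\}$ and $z_i=(y_i-q_i)_+=(y_i-q_i)I_i$. Then $\mathbb Ez_i=t\{e_t(\mathbf x_i)-q_i\}$. Since $\gamma<1/2$, we have $\int_0^t\omega(u)^2du\le Ct\omega^2$. Hence
$$\mathbb Ey_i^2\le C,\qquad\mathbb E(y_i^2I_i)+\mathbb Ez_i^2\le Ct\omega^2,\qquad|e_t(\mathbf x)|\le C\omega.\tag{S.2}$$
We shall prove that
$$\mathbb E|V-\bar e|\le C\eta\omega.\tag{S.3}$$
Proposition 1 follows by integrating this bound and using (S.1).

*Step 1: an upper bound on the mean.* For $v\in\mathcal V_t$, the reproducing property gives $|(v-w)^\top q|\le\kappa\eta\omega$. Since $\mathbf y\le q+z$,
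$$V\le w^\top q+\kappa\eta\omega+(1+\eta)t^{-1}w^\top z.$$
Taking expectations yields $\mathbb EV\le\bar e+C\eta\omega$.

Also $V\ge w^\top\mathbf y$, so $\mathbb E(\bar e-V)_+\le C\omega$. These two bounds prove (S.3) when $\eta>1$. From now on, let $\eta\le1$.

*Step 2: the variance.* Let $V^{(i)}$ be the value of $V$ after $y_i$ is replaced by an independent copy $y_i'$. If $\hat v$ is a maximizer for $\mathbf y$, then
$$V-V^{(i)}\le\hat v_i(y_i-y_i')\le\hat v_iz_i+\hat v_i|q_i-y_i'|.$$
We have $\hat v_i\le2w_i/t$ and $\|\hat v\|\le\eta$. It follows that
$$\sum_i\mathbb E\{(V-V^{(i)})_+^2\mid\mathbf y\}\le8t^{-2}\sum_iw_i^2z_i^2+C\eta^2\omega^2.$$
The Efron–Stein inequality states that $\operatorname{Var}V\le\sum_i\mathbb E(V-V^{(i)})_+^2$ (Boucheron et al., 2013, Theorem 3.1). With (S.2), it gives $\operatorname{Var}V\le C\eta^2\omega^2$.

*Step 3: the true tail is feasible.* Put $a_i=w_iI_i/t$ and $\bar a=\sum_ia_i$. Then $\mathbb Ea=w$, $\mathbb E\|a\|^2=\nu^2$ and $\mathbb E(\bar a-1)^2\le\nu^2$.

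Let $\epsilon_i$ be independent random signs. Given $a$, the variable $\|\sum_i\epsilon_ia_iK_l(\mathbf x_i,\cdot)\|_{K_l}$ has mean at most $\kappa\|a\|$. Changing the $i$th sign changes it by at most $2\kappa a_i$, so it is sub-Gaussian with variance factor $\kappa^2\|a\|^2$. The expected maximum over $l\le M$ is therefore at most
$$\kappa\|a\|(1+\sqrt{2\log M})\le2\kappa\|a\|\sqrt L.$$
By symmetrization, $\mathbb E\|a-w\|_{\mathcal K}\le4\kappa\nu\sqrt L=\kappa\eta/5$. By Markov's inequality, the event
$$|\bar a-1|\le\eta/4,\qquad\|a\|\le\eta/2,\qquad\|a-w\|_{\mathcal K}\le\kappa\eta/2$$
has probability at least $1-0.04-0.01-0.4>1/2$.

On this event, $v=a/\bar a$ belongs to $\mathcal V_t$. Indeed, $1/\bar a\le1+\eta/3\le4/3$, which gives the first two constraints. The third follows from $\|w\|_{\mathcal K}\le\kappa$ and
$$v-w=\{(a-w)+(1-\bar a)w\}/\bar a.\tag{S.4}$$

*Step 4: a lower bound on the mean.* The variable $a^\top\mathbf y$ has mean $\bar e$ and, by (S.2), variance at most $C\nu^2\omega^2$. On the event of Step 3,
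$$V-\bar e\ge\{(a^\top\mathbf y-\bar e)+(1-\bar a)\bar e\}/\bar a.$$
Thus $V\ge\bar e-C\eta\omega$ with probability at least $1/4$. By Step 2, $V\le\mathbb EV+C\eta\omega$ with probability at least $8/9$. The two events intersect, so $\mathbb EV\ge\bar e-C\eta\omega$. Together with Steps 1 and 2, this proves (S.3).

For Theorem 1(a), note that $|\sum_iw_iQ_u(\mathbf x_i)-Q_u(\mathbf x_0)|\le b_m(w)\omega(u)$. By (2.1) and (S.1),
$$\Big|\sum_iw_i\xi_\tau(\mathbf x_i)-\xi_\tau(\mathbf x_0)\Big|\le Cr^\gamma b_m(w).$$
Adding the bound of Proposition 1 completes the proof. ∎

We record two consequences. First, the coherent estimator $T(\mathbf y)=y_1$ has $R(T)\le C$, by (S.1) and (S.2).

Second, let $w=w^+-w^-$ be a signed weight vector, split into its positive and negative parts. Define
$$T_w=\|w^+\|_1T_{w^+/\|w^+\|_1}-\|w^-\|_1T_{w^-/\|w^-\|_1},$$
omitting a zero term. Applying Proposition 1 to each part shows that the risk bound of Theorem 1(a) still holds, although $T_w$ need not be coherent.

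### S2. Two Lemmas

**Lemma 1.** *Let $K_1,\dots,K_J$ be admissible and let $\beta_1,\dots,\beta_J\in(0,1]$. Put*
$$D=\min_{w\in\Delta}\Big\{\max_m\beta_mb_m(w)+\sqrt r\,\|w\|\Big\},\qquad\delta=1\wedge D.$$
*There are a probability vector $\pi$ and functions $g_m\in\mathcal H_m$ with $g_m(\mathbf x_0)=0$, $\|g_m\|_{K_m}\le2\kappa$ and $|g_m|\le2\kappa$, such that $g=\sum_m\pi_m\beta_mg_m$ satisfies*
$$\sum_i\{\delta-g(\mathbf x_i)\}_+^2\le r.$$

*Proof.* Let $\mathcal G\subset\mathbb R^n$ be the convex hull of the vectors $\big(\beta_m\{f(\mathbf x_0)-f(\mathbf x_i)\}\big)_{i\le n}$, where $m\le J$ and $\|f\|_{K_m}\le1$. This set is compact. By the minimax theorem,
$$D=\min_{w\in\Delta}\ \max_{g\in\mathcal G,\ \|u\|^2\le r}w^\top(g+u)=\max_{g\in\mathcal G,\ \|u\|^2\le r}\ \min_i(g_i+u_i).$$
Hence there are a probability vector $\pi$, functions $f_m$ in the unit balls, and $u$ with $\|u\|^2\le r$, such that
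$$D-\sum_m\pi_m\beta_m\{f_m(\mathbf x_0)-f_m(\mathbf x_i)\}\le u_i\qquad\text{for all }i.$$
Take $g_m=(\delta/D)\{f_m(\mathbf x_0)-f_m\}$. The bounds on $g_m$ follow from admissibility. ∎

We next choose a continuous heavy-tailed noise that carries little information about scale. Let $\ell(h)=1/(1+e^{-h})$, let $H$ have distribution function $\ell^{1/r}$, and let $N$ be an independent standard normal variable. Set
$$\varepsilon=WN,\qquad W=r^\gamma e^{\gamma H}.$$

**Lemma 2.** *The following hold for $\varepsilon$, and also for $|\varepsilon|$.*

*(i) Its upper $t$-quantile is at most $C\omega(t)$ in absolute value.*

*(ii) Its extremile $\zeta$ is at least $r^\gamma/50$.*

*(iii) For $\sigma,\sigma'\in[1/2,2]$, the Kullback–Leibler divergence between the laws of $\sigma\varepsilon$ and $\sigma'\varepsilon$ is at most $C(\sigma-\sigma')^2/r$.*

*Proof.* We have $\mathbb P(H>h)=1-(1+e^{-h})^{-1/r}\le e^{-h}/r$. Thus $\mathbb P(W>u)\le u^{-1/\gamma}$ and $\mathbb P(|\varepsilon|>u)\le u^{-1/\gamma}\mathbb E|N|^{1/\gamma}$. This gives (i).

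Let $\bar F(u)=\mathbb P(\varepsilon>u)$. By symmetry, the extremile of $\varepsilon$ is
$$\int_0^\infty\big[1-\{1-\bar F(u)\}^r-\bar F(u)^r\big]\,du.$$
The integrand is nonnegative and increasing in $\bar F(u)\in[0,1/2]$. For $u\le r^\gamma$,
$$\bar F(u)\ge(1-2^{-1/r})\,\mathbb P(N>1)\ge1/(20r).$$
On this range the integrand is at least $1-e^{-1/20}-1/40>1/50$. Since $|\varepsilon|\ge\varepsilon$, (ii) follows in both cases.

The density $\varphi$ of $H$ satisfies $(\log\varphi)'=(1-\ell)/r-\ell$ and $0\le-(\log\varphi)''\le2\ell$. Since $\ell(H)^{1/r}$ is uniform, $\mathbb E\ell(H)=1/(r+1)$ and $\mathbb E(\log\varphi)'(H)=0$. Moreover, $\ell(H+u)\le e^{|u|}\ell(H)$. Taylor's formula gives
$$\mathbb E\{\log\varphi(H)-\log\varphi(H+h)\}\le h^2e^{|h|}/(r+1).$$
Taking $h=\gamma^{-1}\log(\sigma/\sigma')$ and applying the data processing inequality proves (iii). ∎

For a positive $\sigma\in\mathcal H_K$, consider $y_i=\sigma(\mathbf x_i)\varepsilon_i$ with independent copies of either noise. By (i), this conditional law has $\|P\|_K\le C\|\sigma\|_K$. By (ii), every estimator satisfies
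$$\mathbb E|T(\mathbf y)-\sigma(\mathbf x_0)\zeta|\le CR_K(T)\|\sigma\|_K\,\zeta.\tag{S.5}$$

We also fix a constant $\theta\in(0,1/(4\kappa)]$, depending only on $\gamma$ and $\kappa$, with the following property. If $\sigma_i,\sigma_i'\in[1/2,2]$, then
$$\sum_i(\sigma_i-\sigma_i')^2\le\theta^2r\quad\Longrightarrow\quad d_{\rm TV}\big\{(\sigma_i\varepsilon_i)_{i\le n},(\sigma_i'\varepsilon_i)_{i\le n}\big\}\le\tfrac14.\tag{S.6}$$
Such a constant exists by (iii) and Pinsker's inequality.

### S3. Proofs of Theorem 1(b) and Corollary 1

Take finitely many admissible kernels $K_1,\dots,K_J$, with repetitions allowed, and finite numbers $R_m>R_{K_m}(T)$. Order them so that $R_1$ is the smallest. Apply Lemma 1 with $\beta_m=R_1/R_m$. We claim that
$$\delta\le C_*R_1\tag{S.7}$$
for a constant $C_*$ depending only on $\gamma$ and $\kappa$.

*Step 1: the positions.* Define the scale functions
$$\sigma_0=\tfrac12\Big(1-\sum_m\pi_m\beta_m\Big),\qquad\sigma_m=\tfrac12\pi_m\beta_m(1+\theta g_m),\quad1\le m\le J.$$
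Discard those that vanish identically. The others are positive, and
$$\sigma:=2\sum_{m\ge0}\sigma_m=1+\theta g\in[1/2,3/2],\qquad\sigma(\mathbf x_0)=1.$$
Let $\tilde\sigma=1+\theta\delta$, $\sigma_i^*=\min\{\sigma(\mathbf x_i),\tilde\sigma\}$ and $\varrho_i=\sigma_i^*/\sigma(\mathbf x_i)\in(0,1]$.

Let $\varepsilon_i=W_iN_i$ be independent copies of $\varepsilon$, and let $N_i'$ be further independent standard normal variables. Put
$$y_i^{m,\pm}=\sigma_m(\mathbf x_i)\,W_i\Big(\varrho_iN_i\pm\sqrt{1-\varrho_i^2}\,N_i'\Big).$$
Each vector $\mathbf y^{m,\pm}$ has the law of $(\sigma_m(\mathbf x_i)\varepsilon_i)_{i\le n}$. Their sum is
$$\mathbf y^*=\sum_{m,\pm}\mathbf y^{m,\pm}=(\sigma_i^*\varepsilon_i)_{i\le n}.$$

*Step 2: the separate estimates.* The true extremiles of the positions at $\mathbf x_0$ sum to $\zeta$. Apply (S.5) with $K_m$ for $m\ge1$, and with $K_1$ for the constant function $\sigma_0$. This gives
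$$\mathbb E\Big|\sum_{m,\pm}T(\mathbf y^{m,\pm})-\zeta\Big|\le C\zeta\Big(R_1+\sum_m\pi_m\beta_mR_m\Big)=2C\zeta R_1.$$
Suppose that (S.7) fails. If $C_*$ is large enough, Markov's inequality yields
$$\mathbb P\Big\{\sum_{m,\pm}T(\mathbf y^{m,\pm})\le\zeta(1+\theta\delta/3)\Big\}\ge\tfrac78.\tag{S.8}$$

*Step 3: the combined estimate.* Let $\tilde{\mathbf y}=(\tilde\sigma\varepsilon_i)_{i\le n}$. Its true extremile is $\zeta(1+\theta\delta)$. By (S.5) with $K_1$ and Markov's inequality, $T(\tilde{\mathbf y})\ge\zeta(1+2\theta\delta/3)$ with probability at least $7/8$.

Now $\tilde\sigma-\sigma_i^*=\theta\{\delta-g(\mathbf x_i)\}_+$. Lemma 1 and (S.6) therefore give
$$\mathbb P\{T(\mathbf y^*)\ge\zeta(1+2\theta\delta/3)\}\ge\tfrac58.\tag{S.9}$$
By (S.8) and (S.9), with probability at least $1/2$,
$$T\Big(\sum_{m,\pm}\mathbf y^{m,\pm}\Big)\ge\sum_{m,\pm}T(\mathbf y^{m,\pm})+\theta\delta\zeta/3.$$
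This contradicts subadditivity and proves (S.7). No axiom was used before this point, so the case $J=1$ also proves the statement in Section 5.2.

*Step 4: one weight vector for all kernels.* For an admissible $K$ and a finite $R>R_K(T)$, define the closed set
$$\Delta_{K,R}=\{w\in\Delta:1\wedge B_K(w;r)\le C_*R\}.$$
The sets $\Delta_{K_m,R_m}$, $m\le J$, have a common point. If $D\ge1$, then (S.7) shows that each of them equals $\Delta$. If $D<1$, the minimizer $w$ in Lemma 1 satisfies
$$B_{K_m}(w;r)\le D/\beta_m\le C_*R_m\qquad\text{for every }m.$$
Since $\Delta$ is compact, all the sets $\Delta_{K,R}$ have a common point. Letting $R\downarrow R_K(T)$ proves Theorem 1(b). When $R_K(T)=\infty$ there is nothing to prove.

Taking the maximum over $K_1,\dots,K_M$ gives the lower bound in Corollary 1. The upper bound follows from Theorem 1(a) and the estimator $y_1$. ∎

### S4. Proof of Theorem 2

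*Lower bound.* Relabel a pair that attains the maximum in $D_{\rm mon}(r)$ as $K_1,K_2$. The two kernels may coincide. Apply Lemma 1 with $\beta_1=\beta_2=1$, so that $\delta=D_{\rm mon}(r)$. Put
$$\sigma=1+\theta\pi_1g_1\in\mathcal H_1,\qquad\tilde\sigma=1+\theta\delta-\theta\pi_2g_2\in\mathcal H_2.$$
Both functions take values in $[1/2,2]$ and have norm at most $2$. Their difference is $\tilde\sigma-\sigma=\theta(\delta-g)$.

Let $y_i=\sigma(\mathbf x_i)|\varepsilon_i|$, $\tilde y_i=\tilde\sigma(\mathbf x_i)|\varepsilon_i|$ and $y_i^*=\min(y_i,\tilde y_i)$. Suppose that $R(T)<\delta/C_*$ for a large constant $C_*$. By (S.5), $T(\mathbf y)\le\zeta(1+\theta\delta/3)$ with probability at least $7/8$. By (S.5), Lemma 1 and (S.6), the bound (S.9) holds for $\mathbf y^*$. So $T(\mathbf y^*)>T(\mathbf y)$ with probability at least $1/2$, although $\mathbf y^*\le\mathbf y$. Hence $T$ is not monotone.

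*Upper bounds.* Let $D$ be $D_{\rm mon}(rL)$ or $D_{\rm free}(rL)$. The argument is the same in both cases, with signed weights in the second. We may assume that $D$ is below a small constant, since otherwise $y_1$ suffices.

Fix a pair $(m,m')$ and its minimizing weights $w$. Then $b_m(w)\vee b_{m'}(w)\le D$ and $L\|w\|^2\le D^2/r$. Let $k$ be an odd integer in $[4L,4L+2]$. Assign the indices independently and uniformly to $2k$ blocks. For a block $G$, put $a_i=2kw_i1\{i\in G\}$, $\bar a=\sum_ia_i$ and
$$\Xi_G=\|a\|^2+(\bar a-1)^2+\sum_{l\in\{m,m'\}}(a-w)^\top\mathbf K_l(a-w).$$
The $a_i$ are independent, with means $w_i$ and second moments $2kw_i^2$. Hence $\mathbb E\Xi_G\le CD^2/r$.

We can therefore fix a partition, depending only on the design, in which at least $k$ blocks have $\Xi_G\le2CD^2/r$. Keep $k$ of them. For each, $\bar a\ge1/2$ because $D$ is small. Put $w^G=a/\bar a$. By (S.4) and the bound $(w^\top\mathbf K_lw)^{1/2}\le\kappa+D$,
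$$B_{K_l}(w^G;r)\le CD,\qquad l\in\{m,m'\}.$$

Construct $T_{w^G}$ from the two kernels $K_m$ and $K_{m'}$. It depends only on the responses in $G$, so the $k$ estimators are independent. Let $T_{mm'}$ be their median.

Suppose that $P\in\mathcal P_{K_{m_0}}$ with $\|P\|_{K_{m_0}}=1$, and write $\xi=\xi_\tau(\mathbf x_0)$. If $m_0\in\{m,m'\}$, Theorem 1(a) bounds the mean absolute error of each block estimator by $C_1r^\gamma D$. The median has a large error only if more than half of the blocks do. Thus, for $u\ge4$,
$$\mathbb P(|T_{mm'}-\xi|>uC_1r^\gamma D)\le2^ku^{-k/2}\le(4/u)^{2L}.$$

The estimator (3.2) satisfies
$$\min_mT_{mm_0}\le\widetilde T\le\max_{m'}T_{m_0m'}.$$
For $u\ge4e$, a union bound gives
$$\mathbb P(|\widetilde T-\xi|>uC_1r^\gamma D)\le2M(4/u)^{2L}\le32/u^2.$$
Integrating over $u$ proves that $R(\widetilde T)\le CD$. With nonnegative weights, $\widetilde T$ is monotone. ∎

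### S5. Proof of Theorem 3

We use five design events: two in Step 1, two in Step 2 and one in Step 3. Each fails with probability at most $\alpha'=\alpha/5$. Here $M=\binom ps$, so $L\le\min\{1+p,\ s\log(ep)\}$.

*Step 1: lower bounds.* Let $A$ be a set of $d$ coordinates. Consider a collection of sets $S$ that covers $A$, and let $\bar b(w)$ be the maximum of $b_{K_S}(w)$ over this collection. Testing against $\psi$ gives $b_{K_S}(w)\ge\Lambda^{-1}\sum_iw_ix_{ij}^2$ for $j\in S$ and $w\in\Delta$. Therefore
$$\bar b(w)\ge(\Lambda d)^{-1}\sum_iw_i\|\mathbf x_{i,A}\|^2.\tag{S.10}$$
At least half of the weight thus lies in the ball $\|\mathbf x_A\|^2\le2\Lambda d\,\bar b(w)$.

A ball of radius $R$ in $\mathbb R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$. By Assumption 1, our ball has probability at most $\{C\bar b(w)\}^{d/2}$.

For the uniform empirical distribution function $G_n$, Daniels (1945) showed that $\mathbb P\{\sup_uG_n(u)/u>1/\alpha'\}=\alpha'$. Apply this to the probability transforms of $\|\mathbf x_{i,A}\|$. With probability $1-\alpha'$, every centred ball contains at most $n/\alpha'$ times its probability in design points. By the Cauchy–Schwarz inequality, on this event,
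$$\|w\|^2\,\bar b(w)^{d/2}\ge c^d/n\qquad\text{for all }w\in\Delta.\tag{S.11}$$
It follows that $\bar b(w)+\sqrt r\|w\|\ge c\,(r/n)^{2/(4+d)}$, with a constant free of $d$.

Taking all the sets $S$ gives $D_{\rm sub}(r)\ge c\phi_p(r)$. Taking two sets whose union has size $d=\min(2s,p)$ gives $D_{\rm mon}(r)\ge c\phi_d(r)$.

*Step 2: upper bounds.* Let $|A|=d$, $\lambda=rL$ and $h=C_2(\lambda/n)^{1/(4+d)}$, where $C_2\ge2\Lambda$ is a large constant. If $h>1$, then $\phi_d(\lambda)\ge C_2^{-2}$ and the bounds below are trivial. Assume $h\le1$.

Divide $[-h,h]^A$ into its $2^d$ orthants. The expected number of design points in each is at least
$$n_h=n(h/\Lambda)^d=(C_2/\Lambda)^d\lambda\,(n/\lambda)^{4/(4+d)}\ge(C_2/\Lambda)\,dL.$$
By Chernoff's bound, an orthant contains fewer than $n_h/2$ points with probability at most $e^{-n_h/8}$. Take $C_2$ large. Then, with probability at least $1-\alpha'$, this happens for no orthant of any of up to $M^2$ prescribed sets $A$.

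The origin lies in the convex hull of the $2^d$ orthant means. Otherwise some vector would have a positive inner product with all of them, which fails in the orthant opposite to that vector. We can therefore mix the uniform weights on the orthants to obtain $w\in\Delta$ with $\sum_iw_i\mathbf x_{i,A}=0$ and $\|w\|^2\le2/n_h$. By Assumption 2, for every $S\subset A$,
$$B_{K_S}(w;\lambda)\le\Lambda h^2+\sqrt{2\lambda/n_h}\le C(\lambda/n)^{2/(4+d)}.$$

With $A=\{1,\dots,p\}$, we obtain $D_{\rm sub}(rL)\le C\phi_p(rL)\le C\phi_p(r)$, because $(1+p)^{2/(4+p)}$ is bounded. Next, for each pair $S,S'$, choose $A\supset S\cup S'$ of size $d=\min(2s,p)$. This gives $D_{\rm mon}(rL)\le C\phi_d(rL)$. Parts 1 and 2 now follow from Corollary 1 and Theorem 2.

*Step 3: signed weights.* Let $K^\circ$ be polynomial. For each of the sets $A$ chosen for pairs, let $z(\mathbf x)$ list the monomials in $\mathbf x_A$ up to the degree of $K^\circ$. Put $\Gamma=n^{-1}\sum_iz(\mathbf x_i)z(\mathbf x_i)^\top$. Assumption 1 bounds the eigenvalues of $\mathbb E\Gamma$ from below.

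If $n\ge CL$, Hoeffding's inequality and a union bound give $\Gamma\succeq cI$ for all these sets, with probability at least $1-\alpha'$. The weights $w_i=n^{-1}z(0)^\top\Gamma^{-1}z(\mathbf x_i)$ reproduce the value at $0$ of each monomial. They sum to one, have $b_{K_S}(w)=0$ for $S\subset A$, and satisfy $\|w\|^2\le C/n$. Thus $D_{\rm free}(rL)\le C\sqrt{rL/n}$. This bound is trivial if $n<CL$. Part 3 follows from Theorem 2.

*Step 4: parts 4 and 5.* Let $T$ be subadditive with $R(T)\le c$, and take $w$ from Theorem 1(b). For small $c$ the truncation at one is inactive. Hence $\max_Sb_{K_S}(w)\le CR(T)$ and $\sqrt r\|w\|\le CR_0(T)$. Inserting these bounds in (S.11) with $d=p$ proves part 4.

The additive kernel $K$ is admissible, and $b_K^2=p^{-1}\sum_jb_{K_{\{j\}}}^2$. Therefore
$$p^{-1}\sum_jb_{K_{\{j\}}}\le b_K\le\max_jb_{K_{\{j\}}}.$$
So $b_K$ satisfies both (S.10) and the bound of Step 2, with $d=p$. Part 5 follows from (4.1). ∎

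### S6. Proof of Theorem 4

By homogeneity, the law of the relative error does not depend on $a$. Write $\vartheta=(\mathbf c,b)$, $\delta_n=n^{-2/(4+p)}$ and
$$E_n(\vartheta,\mathbf x_0)=\mathbb E_\vartheta\Big[1\wedge\frac{|T_n/\xi_\tau(\mathbf x_0)-1|}{\delta_n}\ \Big|\ \mathbf x_0\Big].$$
Suppose that the conclusion fails. Then $\mathbb EE_n(\vartheta,\mathbf x_0)\to0$ on a set $\Theta$ of finite positive measure. By dominated convergence, $E_n\to0$ in $L^1$ for the product of Lebesgue measure on $\Theta$ and the law of $\mathbf x_0$. Pass to a subsequence that converges almost everywhere. By Fubini's theorem, we can fix $\mathbf x_0$ so that $E_n(\vartheta,\mathbf x_0)\to0$ on a set $\Theta'$ of positive measure.

By Steinhaus's theorem, $\Theta'-\Theta'$ contains a neighbourhood of the origin. Hence $\Theta'$ contains two points $(\mathbf c,b)$ and $(\mathbf c+2\beta\mathbf x_0,b-\beta)$ with $\beta>0$. For a small constant $\theta'>0$, choose the intercepts so that the corresponding scale functions satisfy
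$$\log\{\tilde\sigma(\mathbf x)/\sigma(\mathbf x)\}=\theta'\delta_n-\beta\|\mathbf x-\mathbf x_0\|^2.$$
Let $\xi$ be the extremile at $\mathbf x_0$ under $\sigma$, which is positive. Let $\mathbf y^*$ and $\tilde{\mathbf y}$ have scales $\min(\sigma,\tilde\sigma)$ and $\tilde\sigma$.

For Student noise, the log density of $\log|\varepsilon|$ has a bounded second derivative. The divergence between two scales is therefore at most a constant times their squared log ratio. The divergence between the two samples, covariates included, is at most
$$Cn\int\big(\theta'\delta_n-\beta\|\mathbf x-\mathbf x_0\|^2\big)_+^2\,d\mathbf x=C'\beta^{-p/2}(\theta')^{2+p/2}.$$
For small $\theta'$, their total variation distance is at most $1/4$.

In the monotone case, $\mathbf y^*$ is dominated by a sample with scale $\sigma$. In the subadditive case, the Student law is a normal scale mixture, so the coupling of Section S3 writes $\mathbf y^*$ as the sum of two samples with scale $\sigma/2$. In both cases, along the subsequence,
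$$T_n(\mathbf y^*)\le\xi\{1+o_P(\delta_n)\},\qquad T_n(\tilde{\mathbf y})=\xi e^{\theta'\delta_n}\{1+o_P(\delta_n)\}.$$
The event $\{T_n>\xi(1+\theta'\delta_n/2)\}$ thus has probability tending to zero for one sample and to one for the other. This contradicts the total variation bound. ∎
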